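# A Fourth-Root Heterogeneity Threshold for Byzantine-Resilient Decentralized Parallel Policy Gradient

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In parallel reinforcement learning (RL), the agents share one environment and differ only in where they start, so they share an optimal policy. We ask whether Byzantine agents can exploit this apparently harmless heterogeneity against Byzantine-resilient decentralized parallel policy gradient (BRDP-PG). For tabular softmax policies with accurate gradients, we first show that the learning error vanishes under every attack. Nevertheless, the limit can be suboptimal, and we determine when. On a complete graph with $N$ agents, $q$ of them Byzantine, the critical relative difference between the initial distributions is $\Theta((N/q)D^{-1/4})$, where $D$ is the number of state-action pairs. Below it, the honest agents reach the optimal value at rate $O(1/t)$ in every environment. Above it, an explicit attack traps them forever, although every update improves their policy. The attack needs tied actions: for almost all rewards, BRDP-PG reaches the optimum at any heterogeneity. Finally, we give a one-line modification that removes the threshold.**

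*Index Terms*—**Reinforcement learning, softmax policy gradient, Byzantine-resilience, global convergence.**

## I. Introduction

Parallel RL trains one policy on several instances of an environment. The BRDP-PG algorithm of [1] does so over a peer-to-peer network containing Byzantine agents. Each honest agent takes a policy gradient step and then applies the coordinate trimmed mean (CTM) to its neighbors' parameters. The bound in [1] on the average squared gradient norm has a term that does not vanish, even with exact gradients.

Such an error floor is expected when the agents have conflicting objectives. In the model of [1], however, only the initial state distributions differ. With tabular softmax policies, the honest gradients at a common parameter then have the same sign in every coordinate. CTM preserves these signs, so an attacker can essentially only vary the speed of each coordinate. This raises the following question.

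*Can Byzantine agents change what is learned, when all honest agents agree on the direction of every update?*

They can, and we locate the transition up to an absolute constant.

First, we prove that on every admissible network the squared gradient norm is $O(1/t^2)$ under any attack. The limit is globally optimal if the environment has no ties of a certain kind, or if the heterogeneity is at most of order $D^{-1/4}$. Complete graphs tolerate an additional factor of order $N/q$.

Second, we construct a matching attack. It makes two equally good, suboptimal actions take turns in the lead. It lets each rise slightly faster than it falls, so that together they crowd out the optimal action. One Byzantine agent suffices, its messages stay within the range of the honest ones, and the initial policy is uniform.

Section II reviews earlier results. Section III gives the convergence guarantees, Section IV the attack, and Section V a remedy. Section VI states the limitations, and the appendices contain the proofs.

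## II. Related Works

The closest work is [1], which treats general policy classes and bounds stationarity up to an error floor. For agents with identical objectives, stationarity under Byzantine attacks is established in [2] with a server and in [3] with all-to-all communication. The work of [4] proves global guarantees for identical agents with a server and Fisher non-degenerate policies. Exact Q-learning is obtained in [5] when only the communication links are attacked. Without attackers, [6] analyzes federated softmax policy gradient with heterogeneous dynamics and rewards, up to a heterogeneity floor.

In server-based Byzantine learning, the floor is known to disappear when the gradient dissimilarity is proportional to the gradient norm and the Byzantine fraction is small enough relative to the constant of proportionality [7], [8]. Our Theorem 1 needs no server and no condition on that constant. Our attack works well inside the regime of [7], [8], so stationarity guarantees of this type do not imply that the right policy is learned.

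For one agent, softmax policy gradient converges globally [9] at rate $O(1/t)$ [10], for any constant step size [11], although the constants can be exponentially large [12]. A variant with a prescribed gate on each action is studied in [13]. These results do not cover adversarial coordinate-wise step sizes. Our analysis shows that the global convergence theorem of [9] tolerates relative step-size perturbations of order $D^{-1/4}$, and no more. We know of no earlier threshold of this kind.

We borrow the matrix representation of CTM from [14], [15], the auxiliary consensus sequence from [1], [15], and non-uniform smoothness from [16]. Our limiting argument adapts the fluid limits of queueing theory [17]. The remedy is related to training with negative reinforcement only [18].

## III. Global Convergence under Byzantine Attacks

### A. Problem Statement

Consider a finite Markov decision process (MDP) with discount factor $\gamma\in[0,1)$ and infinite horizon. The action sets may depend on the state, and there are $D$ state-action pairs $d=(s,a)$. The policy is $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$. Its value and advantage functions are $V_\theta$ and $A_\theta$, and the optimal value function is $V^*$.

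For an initial distribution $\rho$, let $J_\rho(\theta)=\sum_s\rho(s)V_\theta(s)$ and $\nu_\rho(s;\theta)=\sum_{h\ge0}\gamma^h\Pr(s^h=s)$. The policy gradient is [9]

$$\frac{\partial J_\rho(\theta)}{\partial\theta_{s,a}}=\nu_\rho(s;\theta)\,\pi_\theta(a|s)\,A_\theta(s,a).\tag{1}$$

Its entries at each state sum to zero.

The $N$ agents consist of an honest set $\mathcal H$ and a Byzantine set $\mathcal B$. Honest agent $i$ has neighbors $\mathcal N_i$, Byzantine neighbors $\mathcal B_i$, initial distribution $\rho_i$ and objective $J_i=J_{\rho_i}$. Let $\mu$ be the average of the honest $\rho_i$, and let $J=J_\mu$. We measure the heterogeneity by

$$\varepsilon=\max_{i\in\mathcal H,\,s}\left|\frac{\rho_i(s)}{\mu(s)}-1\right|.\tag{2}$$

### B. The BRDP-PG Algorithm

The honest agents start from a common $\theta^0$ and use a constant step size $\alpha$. Agent $i$ computes a gradient estimate $\hat g_i^t$ and sends

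$$\theta_i^{t+\frac12}=\theta_i^t+\alpha\hat g_i^t.\tag{3}$$

Byzantine messages are arbitrary and may depend on the recipient. In each coordinate $d$, agent $i$ discards the $q_i$ largest and $q_i$ smallest received values. With $\mathcal K_{i,d}^t$ the multiset of remaining values, it sets

$$\theta_{i,d}^{t+1}=\frac{\theta_{i,d}^{t+\frac12}+\sum_{z\in\mathcal K_{i,d}^t}z}{|\mathcal N_i|-2q_i+1}.\tag{4}$$

We put $\Lambda=2q/|\mathcal H|$ if the graph is complete and all $q_i=q$, and $\Lambda=1$ otherwise.

### C. Convergence Analysis

**Assumption 1:** $\rho_i(s)>0$ for all $i\in\mathcal H$ and all states $s$.

**Assumption 2:** $|\mathcal B_i|\le q_i<|\mathcal N_i|/3$ for all $i\in\mathcal H$. Whenever $q_i$ incoming edges are deleted at each agent $i$ of the honest subgraph, some agent, called a root, still has directed paths to all the others.

**Assumption 3:** $\|\hat g_i^t-\nabla J_i(\theta_i^t)\|=O(t^{-p})$ for some $p>1$ and all $i\in\mathcal H$.

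Assumption 1 is the coverage condition of [9], and Assumption 2 is the network condition of [1]. Assumption 3 holds for exact gradients. It also holds almost surely for the GPOMDP estimator used in [1], with zero baseline, trajectories of length $\lceil\log^2(t+2)\rceil$ and batches of size $\lceil(t+1)^b\rceil$, $b>2$. Indeed, the samples are uniformly bounded and the truncation bias decays faster than any power of $t$, so Hoeffding's inequality and the Borel–Cantelli lemma give any $p<b/2$.

All statements are pathwise, and the constants in rates of convergence may depend on the run. Let $c_-$ and $c_+$ be the smallest and largest ratios $\rho_i(s)/\mu(s)$, and let $\odot$ denote the entrywise product.

**Proposition 1:** Under Assumption 1,

$$\nabla J_i(\theta)=\kappa_i(\theta)\odot\nabla J(\theta),\tag{5}$$

where each entry of $\kappa_i(\theta)$ lies in $[c_-,c_+]$ and averages to $1$ over $i\in\mathcal H$. Moreover, there is a constant $L$ such that, for all $s,\theta,\theta'$,

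$$\max\{\|\nabla V_\theta(s)\|,\|\nabla^2V_\theta(s)\|\}\le L\|\nabla J(\theta)\|,\qquad \|\nabla J(\theta')\|\le e^{L\|\theta'-\theta\|}\|\nabla J(\theta)\|.\tag{6}$$

Appendix D gives the proof. If $\nabla J$ vanishes somewhere, then by (6) it vanishes everywhere and all policies are optimal. We exclude this trivial case.

**Lemma 1:** Under Assumptions 1–3, there is $\alpha_0>0$, depending only on the MDP, the $\rho_i$ and the network, with the following property. For $\alpha\le\alpha_0$ and any attack, there is a sequence $\omega^t$ such that $g^t:=\nabla J(\omega^t)\to0$, $\max_{i\in\mathcal H}\|\theta_i^t-\omega^t\|=O(\|g^t\|)$, and

$$\omega^{t+1}=\omega^t+\alpha\,c^t\odot g^t+o(\|g^t\|),\tag{7}$$

$$J(\omega^{t+1})-J(\omega^t)=\alpha\sum_d c_d^t(g_d^t)^2+o(\|g^t\|^2).\tag{8}$$

Here $c_d^t\in[c_-,c_+]$ and $|c_d^t-1|\le\Lambda\varepsilon$.

*Remark:* The network thus behaves like one agent whose coordinate-wise step sizes are chosen by the attacker. See Appendix B.

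**Theorem 1:** Under Assumptions 1–3, for $\alpha\le\alpha_0$ and any attack, there is a deterministic policy whose value function $V^\infty$ satisfies, for all $i\in\mathcal H$,

$$\|V_{\theta_i^t}-V^\infty\|=O(1/t).$$

Moreover, $\|\nabla J(\theta_i^t)\|^2=O(1/t^2)$.

*Remark:* The same holds at the average honest parameter. Hence the average squared gradient norm over $T$ iterations is $O(1/T)$, with no floor. Appendix A contains the proof.

To decide whether $V^\infty=V^*$, we need one definition. An MDP has an *improvable tie* if, for some deterministic policy $\pi$ and state $s$, one action $a\ne\pi(s)$ has $A^\pi(s,a)=0$ and another has $A^\pi(s,a')>0$.

**Theorem 2:** In Theorem 1, $V^\infty=V^*$ if either of the following holds:

- (a) the MDP has no improvable tie;
- (b) $\Lambda\varepsilon\le\frac13D^{-1/4}$.

*Remark:* Condition (a) holds if every state has at most two actions. It also holds for all reward vectors outside finitely many hyperplanes, because for $a\ne\pi(s)$ the advantage $A^\pi(s,a)$ is linear in the rewards, with coefficient $1$ on $r(s,a)$. Condition (b) involves neither the discount factor, the reward gaps, $\min_s\mu(s)$ nor $\theta^0$. The theorem is proved in Appendix C.

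## IV. A Matching Attack

### A. Problem Statement

Take a complete graph with $|\mathcal B|=q_i=q\ge1$ and $N\ge3q+2$. Assumption 2 holds: after the deletions, any component without incoming edges has at least $|\mathcal H|-q>|\mathcal H|/2$ agents, so there is only one. For $\varepsilon\in(0,1)$, put

$$\eta=\frac{\Lambda\varepsilon}{12}<\frac1{12},\qquad m=\lceil4\cdot10^{10}\eta^{-4}\rceil,\qquad \ell=\frac1{\eta\sqrt m}\le\frac{\eta}{2\cdot10^5}.\tag{9}$$

The MDP has $\gamma=\frac12$ and the following states.

- A state $o$ has actions $j=1,2,3$. Action $j$ gives reward $0$ and leads to a uniformly random leaf of group $j$.
- Each of three groups has $m$ leaves. A leaf has a good and a bad action, both leading to the absorbing state. Their rewards are $(1,0)$ in groups 1 and 2, and $(2,-4)$ in group 3.
- The absorbing state has one action, with reward $0$.

Thus action 3 is optimal at $o$, and $V^*(o)=1$.

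Let $\mu_0=1/(6+4\eta)$. The distribution $\mu$ gives mass $2\eta\mu_0$ to $o$, mass $\mu_0/m$ to each leaf, and mass $\frac12$ to the absorbing state. Off the absorbing state, $\lfloor|\mathcal H|/2\rfloor$ honest agents have $\rho_i=(1+\varepsilon)\mu$ and equally many have $\rho_i=(1-\varepsilon)\mu$. The remaining agent, if any, has $\rho_i=\mu$. The heterogeneity is $\varepsilon$, and every $J_i$ is a positive multiple of $J$. Gradients are exact and $\theta^0=0$.

### B. The Ratchet Attack

Suppose that all honest agents hold $\theta$. In coordinate $d$, let all Byzantine agents broadcast $\theta_d+\alpha(1+\varepsilon u_d)\partial_dJ(\theta)$ with $|u_d|\le1$. Every honest agent trims $q$ copies of each extreme honest value. By (4), all of them move to $\theta+\alpha c\odot\nabla J(\theta)$, where

$$c_d=1+\frac{q\varepsilon u_d}{N-2q}.$$

The attacker can therefore choose any multipliers in $[1-4\eta,1+4\eta]$.

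It uses one multiplier $c_j$ throughout group $j$, and a multiplier $b_j$ for action $j$ at $o$. Let $x_j$ be the good logit minus the bad logit in group $j$. Let $\vartheta_j$ and $\pi_j$ be the logit and the probability of action $j$ at $o$. Write $\sigma(x)=1/(1+e^{-x})$, $\phi=\sigma'$ and $\bar\alpha=\alpha\mu_0$. The leaf values are $W_1=\sigma(x_1)$, $W_2=\sigma(x_2)$ and $W_3=6\sigma(x_3)-4$. By (1), the one-step increments are

$$\Delta x_j=\frac{2\bar\alpha}{m}c_jR_j(1+\eta\pi_j)\phi(x_j),\qquad \Delta\vartheta_j=\bar\alpha\eta\,b_j\pi_j\sum_k\pi_k(W_j-W_k),\tag{10}$$

where $(R_1,R_2,R_3)=(1,1,6)$. Define $T(r)=\max\{0,\min\{r,\ell-r\}\}$.

**Algorithm 1** Ratchet Attack

1. Set all multipliers to $1$ for $\lfloor m/(12\bar\alpha)\rfloor$ iterations.
2. Begin a round. Set $r=0$. Set $\varsigma=1$ if $\vartheta_1\le\vartheta_2$, and $\varsigma=-1$ otherwise.
3. While $r<\ell$, let $h=2\bar\alpha\phi(x_2)/m$, perform one iteration with the multipliers (11), and replace $r$ by $r+h$.
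4. Return to step 2.

The multipliers in step 3 are

$$\begin{aligned}&c_1=\left(1+\varsigma\eta\frac{T(r+h)-T(r)}h\right)\frac{\phi(x_2)}{(1+\eta\pi_1)\phi(x_1)},\qquad c_2=\frac1{1+\eta\pi_2},\\&b_1=1+4\eta\varsigma,\qquad b_2=1-4\eta\varsigma,\qquad b_3=c_3=1.\end{aligned}\tag{11}$$

The choice of $c_1,c_2$ gives the trailing action a temporary lead in value. The choice of $b_1,b_2$ makes its logit gain more than its rival's loses.

### C. Convergence Analysis

**Theorem 3:** On the above network, suppose that $\varepsilon<1$ and $\Lambda\varepsilon\ge10^4D^{-1/4}$. There is an instance satisfying Assumptions 1–3, with $D$ state-action pairs, at most three actions per state and heterogeneity $\varepsilon$, on which the following holds. For every $\alpha\in(0,1]$, BRDP-PG with exact gradients and a uniform initial policy can be attacked so that

$$V_{\theta_i^t}(o)\to\tfrac12<1=V^*(o)\qquad\text{for all }i\in\mathcal H.$$

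*Remark:* The proof is in Appendix E. The permanent loss in $J$ is $\eta\mu_0=\Theta(\Lambda\varepsilon)$. Every logit moves in the direction of its advantage, so the value of no state ever decreases. Informally, perturbing $D$ coordinates by $\Lambda\varepsilon$ can drive an oscillation of speed $\Lambda\varepsilon\sqrt D$ in logarithmic time. Turning it into a drift costs another factor $\Lambda\varepsilon$, and a drift of order one suppresses the optimal action.

Theorems 2 and 3 together identify the threshold.

**Corollary 1:** Consider a complete graph with $q\ge1$ Byzantine agents, $q_i=q$ and $N\ge3q+2$, and let $\varepsilon\in(0,1)$. Under Assumptions 1 and 3, BRDP-PG with a sufficiently small step size reaches $V^*$ for all MDPs with $D$ pairs and all attacks if

$$\varepsilon\le\frac16\cdot\frac{N-q}{q}\,D^{-1/4}.$$

This guarantee fails if $\varepsilon\ge5000\,\frac{N-q}{q}D^{-1/4}$.

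## V. One-Sided BRDP-PG

The attack works by raising logits. To prevent this, replace (3) by

$$\theta_i^{t+\frac12}=\theta_i^t+\alpha\min\{\hat g_i^t,0\},\tag{12}$$

where the minimum is entrywise. The aggregation (4) is unchanged.

**Theorem 4:** Under Assumptions 1–3, there is $\alpha_1>0$, depending only on the MDP, the $\rho_i$ and the network, such that for $\alpha\le\alpha_1$ and any attack, the updates (12) and (4) satisfy $\|V_{\theta_i^t}-V^*\|=O(1/t)$ for all $i\in\mathcal H$.

*Remark:* There is no condition on ties or on $\varepsilon$. See Appendix F.

## VI. Conclusions

For tabular softmax policies with accurate gradients, different initial distributions cause no error floor in BRDP-PG. They can still cost global optimality, through tied actions, and on complete graphs the critical heterogeneity is $\Theta((N/q)D^{-1/4})$. We have not optimized the absolute constants. Our rates are asymptotic and are not claimed to be uniform over attacks. Fixed batch sizes, neural policies and the exact dependence on a sparse topology are not covered.

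## Appendix A: Proof of Theorem 1

Write $n_t=\|g^t\|$, and let $V^t,A^t,\pi^t$ refer to $\omega^t$. By Lemma 1, $\|\omega^{t+1}-\omega^t\|=O(n_t)$, and $J(\omega^t)$ eventually increases by $\Theta(n_t^2)$ per step. Hence it has a limit $J^\infty$, and

$$\Gamma_t:=J^\infty-J(\omega^t)=\Theta\Big(\sum_{v\ge t}n_v^2\Big).$$

By (6), $\|V^{t+1}-V^t\|=O(n_t^2)$. So $V^t$ and $A^t$ converge to limits $V^\infty$ and $A^\infty$, with errors $O(\Gamma_t)$.

Again by (6), $1/n_{t+1}\le1/n_t+K$ for some constant $K$. Therefore

$$\sum_{v\ge t}n_v^2\ge\sum_{j\ge0}(1/n_t+Kj)^{-2}\ge n_t/K,$$

and $n_t=O(\Gamma_t)$.

Let $k_d=1$ if $A^\infty(d)\ne0$, and $k_d=0$ otherwise. We have $A^\infty(s,a)=r(s,a)+\gamma\mathbb E[V^\infty(s')|s,a]-V^\infty(s)$. Telescoping this along a trajectory of $\pi^t$, as in the performance difference lemma [19], and using (1), we get

$$\Gamma_t=-\sum_{s,a}\nu_\mu(s;\omega^t)\pi^t(a|s)A^\infty(s,a)=-\sum_dk_dg_d^t+o(n_t).\tag{13}$$

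Thus $\Gamma_t=\Theta(n_t)$ and $\Gamma_t-\Gamma_{t+1}=\Theta(\Gamma_t^2)$. Since $\Gamma_t\to0$, it follows that $1/\Gamma_{t+1}-1/\Gamma_t=\Theta(1)$. Consequently,

$$\Gamma_t=\Theta(1/t),\qquad n_t=\Theta(1/t),\qquad \|V^t-V^\infty\|+\|A^t-A^\infty\|=O(1/t).\tag{14}$$

Lemma 1 and (6) transfer the required bounds to the honest agents.

Finally, (1) and (14) give, for every $d=(s,a)$,

$$t^{k_d}\pi^t(a|s)=O(1),\qquad t|g_d^t|=O\big(t^{k_d}\pi^t(a|s)\big).\tag{15}$$

By the first bound, every state has an action with $k_d=0$. For any deterministic policy using such actions, $V^\infty$ solves the Bellman equation and is therefore its value function. ∎

## Appendix B: Proof of Lemma 1

Let $\alpha\le1$. The letter $C$ denotes constants depending only on the MDP, the $\rho_i$ and the network.

**Matrix form of CTM.** Fix an iteration, a coordinate and an honest agent $i$. Put $n=|\mathcal N_i|$, $q=q_i$ and $b=|\mathcal B_i|$. Let $z_1\le\dots\le z_k$ be the $k=n-b$ values from its honest neighbors.

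For $q<j\le n-q$, the $j$-th smallest received value lies in $[z_{j-b},z_j]$. The mean of the retained values therefore lies between the mean of $z_1,\dots,z_{k-q}$ and the mean of $z_{q+1},\dots,z_k$. So (4) multiplies the vector of honest values by a row stochastic matrix $Y^t$ whose row $i$ is a mixture of two vectors. Each of the two gives weight $1/(n-2q+1)$ to $i$ and spreads the rest evenly over $k-q$ honest neighbors. In particular, row $i$ is at least $1/(4N)$ at $i$ and at all but $q$ honest neighbors.

By Assumption 2, the graph of these entries has a root. Among $|\mathcal H|^2$ consecutive matrices, some agent is a root at least $|\mathcal H|$ times. The set of agents it has influenced never shrinks, and grows at each of those times until it is all of $\mathcal H$. The product of these matrices thus has a column bounded below by $(4N)^{-|\mathcal H|^2}$, and contracts the range of any vector by a fixed factor. Hence there are stochastic vectors $p_v$, and $\lambda\in(0,1)$ depending only on the network, such that

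$$\|Y^{t-1}\cdots Y^v-\mathbf 1p_v^\top\|\le C\lambda^{t-v},\qquad p_v^\top=p_{v+1}^\top Y^v.\tag{16}$$

**The multipliers.** Restoring the coordinate $d$ in the notation, define

$$\omega_d^t=\sum_ip_{t,i}(d)\,\theta_{i,d}^t,\qquad c_d^t=\sum_ip_{t,i}(d)\,\kappa_{i,d}(\omega^t).$$

Then $c_d^t\in[c_-,c_+]$, so $|c_d^t-1|\le\varepsilon$.

On a complete graph, each of the two vectors forming a row has $q$ zero entries. All its other entries are at least $1/|\mathcal H|$, because $N-2q\le|\mathcal H|\le(q+1)(N-2q)$. Its $\ell_1$ distance from the uniform vector is therefore $2q/|\mathcal H|$. By (16), $p_t$ is a mixture of such vectors. Since the $\kappa_{i,d}$ average to $1$,

$$|c_d^t-1|=\Big|\sum_i\big(p_{t,i}(d)-1/|\mathcal H|\big)(\kappa_{i,d}-1)\Big|\le\Lambda\varepsilon.$$

**Consensus error.** Let $n_t=\|g^t\|$, $u_t=\max_i\|\hat g_i^t\|$ and $\Delta_t=\max_i\|\theta_i^t-\omega^t\|$. By (16) and the common initialization,

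$$\omega_d^{t+1}-\omega_d^t=\alpha\sum_ip_{t,i}(d)\hat g_{i,d}^t,\qquad \Delta_t\le C\alpha\sum_{v<t}\lambda^{t-v}u_v.\tag{17}$$

The true gradients are bounded, so $\Delta_t\le C$ for large $t$. Then (6) and Assumption 3 give

$$\|\hat g_i^t-\nabla J_i(\omega^t)\|\le Cn_t\Delta_t+O(t^{-p}),\qquad u_t\le Cn_t+O(t^{-p}).\tag{18}$$

Applying (6) to the step in (17) yields

$$|\log n_{t+1}-\log n_t|\le C\alpha n_t+O(t^{-p}).\tag{19}$$

Since $n_t\le C$ and $p>1$, we have $n_v\le2e^{C\alpha(t-v)}n_t$ for all sufficiently large $v$ and all $t\ge v$. Choose $\alpha_0$ with $\lambda e^{C\alpha_0}<1$. Then (17) gives $\Delta_t\le C\alpha n_t+O(t^{-p})$. With (5) and (18), we obtain

$$\omega^{t+1}=\omega^t+\alpha c^t\odot g^t+\xi^t,\qquad \|\xi^t\|\le C\alpha^2n_t^2+O(t^{-p}).\tag{20}$$

**Ascent.** By (19), $1/n_{t+1}\le(1+O(t^{-p}))(1/n_t+C)$, so $1/n_t=O(t)$. Hence $t^{-p}=o(n_t)$ and $\Delta_t=O(n_t)$. Taylor's theorem, (6) and (20) now give

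$$\Big|J(\omega^{t+1})-J(\omega^t)-\alpha\sum_dc_d^t(g_d^t)^2\Big|\le C\alpha^2n_t^3+o(n_t^2).\tag{21}$$

After decreasing $\alpha_0$, the increment of $J$ is eventually at least $\alpha c_-n_t^2/2$. As $J$ is bounded, $n_t\to0$. Thus (20) and (21) imply (7) and (8). ∎

## Appendix C: Proof of Theorem 2

We keep the notation of Appendix A. Call a pair *positive*, *negative* or *neutral* according to the sign of $A^\infty$. If no pair is positive, then $V^\infty$ solves the Bellman optimality equation. So suppose that $(s_*,a_*)$ is positive.

**Passing to logarithmic time.** By (14), the sequences $G^t=\alpha tg^t$ and $E_t=\alpha t\Gamma_t$ are bounded. For $M\ge1$ and $u\in[0,1]$, let $t_M(u)=\lfloor e^{Mu}\rfloor$. Every bounded sequence $f_t$ satisfies, uniformly in $u$,

$$\frac1M\sum_{1\le t<t_M(u)}\frac{f_t}{t}=\int_0^uf_{t_M(u')}\,du'+O(1/M).\tag{22}$$

Choose a subsequence $M\to\infty$ along which $f_{t_M(\cdot)}$ has a weak-$*$ limit $\langle f\rangle$ in $L^\infty[0,1]$ for each of the finitely many sequences $c_d$, $G_d$, $|G_d|$, $c_dG_d$, $c_dG_d^2$ and $E$. These limits are linear, ignore $o(1)$ terms, and preserve inequalities that hold for all large $t$. Put

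$$h_d=\langle G_d\rangle,\qquad v_d=\langle c_dG_d\rangle,\qquad X_d(u)=\int_0^uv_d,\qquad z_s=\max_aX_{s,a}.$$

Then $\sum_ah_{s,a}=0$ for each $s$. Also, $h_d\ge0$ on positive pairs and $h_d\le0$ on negative pairs.

By (7) and (22), $\omega^{t_M(u)}/M\to X(u)$. At $t=t_M(u)$, it follows that

$$\frac1M\log\big(t^{k_d}\pi^t(a|s)\big)\to Z_d(u):=X_d(u)-z_s(u)+k_du.$$

By (15), $Z_d\le0$, and $\langle|G_d|\rangle=0$ almost everywhere on $\{Z_d<0\}$. On $\{Z_d=0\}$, the Lipschitz function $Z_d$ has derivative zero almost everywhere.

Call $d$ *active* at $u$ if $\langle|G_d|\rangle(u)>0$. We have shown that, for almost every $u$,

$$v_d=z_s'-k_d\ \text{ if }d=(s,a)\text{ is active},\qquad v_d=h_d=0\ \text{ otherwise}.\tag{23}$$

The positive pair has $X_{s_*,a_*}(1)\ge0$, so $Z_{s_*,a_*}(1)\le0$ forces $z_{s_*}(1)\ge1$. Since $z_{s_*}(0)=0$, we obtain a contradiction once we prove

$$z_{s_*}'<1\quad\text{almost everywhere}.\tag{24}$$

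From now on we work at a point $u\in(0,1)$ outside a null set, and use the following observation.

*If $z_s'\ge1$, then no negative pair at $s$ is active, and some neutral pair at $s$ is active.*

Indeed, an active negative pair has $v_d\le-c_-\langle|G_d|\rangle<0$, whereas (23) gives $v_d\ge0$. Further, a pair attaining the maximum in $z_s(u)$ is neutral, because $Z_d(u)\le0$ and $u>0$. For this pair, $z_s-X_d$ has a minimum at $u$. So $v_d=z_s'\ne0$, and the pair is active.

**Case (a).** By the last paragraph of Appendix A, two neutral actions at $s_*$ would give an improvable tie. Hence there is exactly one, say $a_0$. The gradient sums to zero at $s_*$, so for large $t$,

$$c^t_{s_*,a_0}G^t_{s_*,a_0}\le c_+\sum_{a:\,(s_*,a)\text{ negative}}|G^t_{s_*,a}|.$$

If $z_{s_*}'\ge1$, the observation shows that the limit of the right side is zero, while that of the left side is $z_{s_*}'\ge1$. This is impossible, which proves (24).

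**Case (b): an energy identity.** By (8) and (14),

$$E_{t+1}-E_t=\frac1t\Big(E_t-\sum_dc_d^t(G_d^t)^2+o(1)\Big).$$

The left side has bounded partial sums. Therefore (22) gives $\sum_d\langle c_dG_d^2\rangle=\langle E\rangle$. By (13), $\langle E\rangle=-\sum_dk_dh_d$. By (23) and $\sum_ah_{s,a}=0$, this last quantity equals $\sum_dv_dh_d$. Thus

$$\sum_d\langle c_dG_d^2\rangle=\sum_dv_dh_d.\tag{25}$$

**Case (b): the attacker's effect is of second order.** Let $\bar\varepsilon=\Lambda\varepsilon\le\frac13$ and $R=\bar\varepsilon^2/(1-\bar\varepsilon)$. Define

$$b_d=h_d-\frac{v_d}{\langle c_d\rangle},\qquad S_d=\langle c_dG_d^2\rangle-\frac{v_d^2}{\langle c_d\rangle}.$$

Since $(c_d^t-1)^2\le Rc_d^t$, all real $x,y$ satisfy

$$c_d^t(G_d^t-y)^2-2x(c_d^t-1)(G_d^t-y)+Rx^2\ge0.$$

Take limits for rational $x,y$, and extend to all real $x,y$ by continuity. Choosing $y=v_d/\langle c_d\rangle$ gives $S_d+2xb_d+Rx^2\ge0$ for all $x$, so $b_d^2\le RS_d$. By (25), $\sum_dS_d=v^\top b$. Hence

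$$\|b\|\le R\|v\|.\tag{26}$$

**Case (b): conclusion.** Put $\beta=(1+\bar\varepsilon)\|b\|$ and fix any state $s$.

Suppose that $z_s'\ge1$. By the observation, $h_d\ge0$ on all non-neutral pairs at $s$, and an active neutral pair exists. Since $\sum_ah_{s,a}=0$, some active neutral pair has $h_d\le0$. This pair has $v_d=z_s'$, so $|b_d|\ge z_s'/(1+\bar\varepsilon)$. We conclude that

$$z_s'\ge1\ \Longrightarrow\ z_s'\le\beta.\tag{27}$$

Suppose instead that $z_s'<0$. By (23), no positive pair at $s$ is active. As before, a maximizing pair is neutral and active. Some active neutral pair therefore has $h_d\ge0$ and $v_d=z_s'$, which gives $|z_s'|\le\beta$.

In all cases $-\beta\le z_s'\le\max\{1,\beta\}$, so (23) gives $|v_d|\le1+\beta$ for every $d$. By (26),

$$\beta\le\frac{1+\bar\varepsilon}{1-\bar\varepsilon}\,\bar\varepsilon^2\sqrt D\,(1+\beta)\le\frac29(1+\beta).$$

Hence $\beta<1$, and (27) proves (24). ∎

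## Appendix D: Proof of Proposition 1

The occupancy $\nu_\rho(s;\theta)$ is linear in $\rho$ with nonnegative coefficients. So (5) follows from (1), with $\kappa_{i,(s,a)}=\nu_{\rho_i}(s;\theta)/\nu_\mu(s;\theta)$.

Since $\nu_\mu(s;\theta)\ge\mu(s)$, every entry of $\pi_\theta A_\theta$ is at most $\|\nabla J(\theta)\|/\min_s\mu(s)$ in absolute value. Apply (1) with $\rho$ a point mass and use $\nu_\rho\le1/(1-\gamma)$. This bounds $\nabla V_\theta(s)$, and hence $\nabla A_\theta(s,a)$, by a constant times $\|\nabla J(\theta)\|$. The gradient of the right side of (1) is

$$\pi_\theta A_\theta\,(\nabla\nu_\rho+\nu_\rho\nabla\log\pi_\theta)+\nu_\rho\pi_\theta\nabla A_\theta.$$

Here $\|\nabla\log\pi_\theta\|\le\sqrt2$. Also $\nabla\nu_\rho$ is bounded by (1), because $\nu_\rho(s;\theta)$ is the return for the indicator reward of $s$. This proves the Hessian bound, which $J$ and the $J_i$ inherit by averaging. Grönwall's inequality along the segment from $\theta$ to $\theta'$ gives the last part of (6). ∎

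## Appendix E: Proof of Theorem 3

The instance of Section IV-A has $6m+4\le(10^4/(\Lambda\varepsilon))^4\le D$ pairs. Splitting the absorbing state into several copies gives exactly $D$ pairs without changing (10). Define

$$y=\vartheta_1-\vartheta_2,\qquad \psi=\tfrac12(\vartheta_1+\vartheta_2)-\vartheta_3,\qquad \chi=\psi-x_2.$$

We prove that every round of Algorithm 1 starts with

$$x_1=x_2,\qquad |y|\le1,\qquad e^\chi\ge m\eta/51.\tag{28}$$

Throughout, $x_j\ge0$, so $|W_j-W_3|\le2$.

**The initial phase.** By symmetry, $x_1=x_2$ and $y=0$. Each $x_j$ grows by at most $4\bar\alpha/m$ per step, so $x_j\le\frac13$. Since $\sigma(x)\le\frac12+\frac x4$ for $x\ge0$, we have $W_3\le-\frac12$ and $W_1-W_3\ge1$. By (10), $\Delta\psi\ge3\bar\alpha\eta\pi_1\pi_3$. Hence $\psi\ge0$ and $\pi_1\ge\frac13$.

As $e^\psi\pi_3=\pi_1$, each step increases $e^\psi$ by at least $3\bar\alpha\eta\pi_1^2\ge\bar\alpha\eta/3$. At the end of the phase, $e^\psi\ge m\eta/36$. This gives (28), because $36e^{1/3}<51$.

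**Feasibility of a round.** Assume (28) at its start. By (10) and (11), $x_2$ increases by $h$ at each step, and

$$x_1-x_2=\varsigma\eta T(r).$$

Both $T$ and $\log\phi$ are 1-Lipschitz. Therefore $|\log c_1|\le\eta/(1-\eta)+\eta+\eta\ell/2\le3\eta$, and all the multipliers lie in $[1-4\eta,1+4\eta]$.

During the round $x_2$ is bounded, so $h$ is bounded below and the round ends. At its end, $x_1=x_2$ again. Since $h\le1/(12m)\le\ell/4$, sums over the round satisfy

$$\sum h\le2\ell,\qquad \frac{\ell^2}{16}\le\sum hT(r)\le\ell^2.\tag{29}$$

For the lower bound, note that the steps with $r\in[\ell/4,3\ell/4]$ have total length at least $\ell/4$.

**One step.** Put

$$F=\bar\alpha\eta\pi_1\pi_2(W_1-W_2),\qquad P_j=\bar\alpha\eta\pi_j\pi_3(W_j-W_3)\quad(j=1,2).$$

Then $\varsigma F=|F|$, and (10) reads

$$\Delta\vartheta_1=b_1(F+P_1),\qquad \Delta\vartheta_2=b_2(-F+P_2),\qquad \Delta\vartheta_3=-P_1-P_2.$$

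Suppose that the current iterate satisfies

$$|y|\le2,\qquad e^\chi\ge m\eta/100.\tag{30}$$

Using $\pi_3\le e^{-\psi}/2$, $\bar\alpha=mh/(2\phi(x_2))$ and $\phi(x_2)\ge e^{-x_2}/4$, we get

$$|P_1|+|P_2|\le\bar\alpha\eta e^{-\psi}\le2m\eta he^{-\chi}\le200h.$$

Since $b_1,b_2\le\frac43$, it follows that

$$|\Delta y-2F|\le300h,\qquad \Delta\chi\ge4\eta|F|-350h.\tag{31}$$

By (30), $\pi_3<0.01$ and $\pi_1\pi_2=(1-\pi_3)^2\phi(y)\in[\frac1{10},\frac14]$. By the mean value theorem, $|W_1-W_2|$ is within a factor $2$ of $\eta T(r)\phi(x_2)$. As $m\eta^2=\ell^{-2}$,

$$\frac{hT(r)}{40\ell^2}\le|F|\le\frac{hT(r)}{4\ell^2}.\tag{32}$$

**The whole round.** By (29), (31) and (32), over any initial part of the round on which (30) holds, $y$ changes by at most $\frac12+600\ell<1$ and $\chi$ falls by at most $700\ell<\frac12$. By induction from (28), condition (30) holds throughout the round.

Summing over the full round gives $\sum|F|\ge1/640$. With (9), we obtain

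$$0<\frac1{320}-600\ell\le\varsigma\,(y_{\rm end}-y_{\rm start})<1,\qquad \chi_{\rm end}-\chi_{\rm start}\ge\frac\eta{160}-700\ell>0.$$

Since $\varsigma y_{\rm start}\in[-1,0]$, condition (28) holds at the start of the next round.

Each round increases $x_2$ by at least $\ell$, so $x_1,x_2\to\infty$. By (30), $\psi=\chi+x_2\to\infty$, and thus $\pi_3\to0$. Therefore $V_{\theta_i^t}(o)=\frac12\sum_j\pi_jW_j\to\frac12$. ∎

## Appendix F: Proof of Theorem 4

The map $x\mapsto\min\{x,0\}$ is 1-Lipschitz and commutes with multiplication by positive numbers. The derivation of (20) therefore gives

$$\omega^{t+1}=\omega^t+\alpha c^t\odot\min\{g^t,0\}+\xi^t,$$

with the same bounds on $\xi^t$ and $\Delta_t$. The entries of $g^t$ sum to zero, so $\|\min\{g^t,0\}\|_1=\|g^t\|_1/2$ and

$$\sum_dc_d^t\,g_d^t\min\{g_d^t,0\}\ge\frac{c_-}{4D}n_t^2.$$

As in Appendix B, for small $\alpha$ we get $n_t\to0$, steps and consensus errors of size $O(n_t)$, and positive increments of $J$ of size $\Theta(n_t^2)$. Appendix A uses only these facts, so its conclusions hold. In particular, $\sum_t\|\xi^t\|<\infty$, and every coordinate of $\omega^t$ is bounded above.

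Suppose that $A^\infty(s,a)>0$. Then $g_{s,a}^t>0$ for large $t$, so $\omega_{s,a}^t$ eventually changes only through $\xi^t$ and is bounded below. Hence $\pi^t(a|s)$ is bounded away from zero, contradicting (15). Thus $A^\infty\le0$ and $V^\infty=V^*$. ∎
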